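\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\loss{\mathcal{L}}

\title{Super-efficiency is worth one gradient:\\ minimax rates for functions defined as a minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient of a function defined as a minimum is usually estimated from an approximate minimizer. Ablin, Peyr\'e and Moreau showed that differentiating through the solver roughly squares the error of the plug-in, or \emph{analytic}, estimator. We determine how far this can be improved for strongly convex problems. Suppose that an estimator uses $t$ stochastic gradients, differentiates $s$ of them, and computes $k$ exact gradients. We prove that its best possible error is of order $t^{-1/2}(s+\sqrt t)^{-k/2}$, in every dimension at least $k+2$. In particular, the rate $1/t$ approached by automatic differentiation through stochastic gradient descent is optimal, and without differentiating the samples the optimal rate is $t^{-3/4}$. For every budget, an analytic estimator with one more exact gradient matches the best estimator. For quadratic problems with exact gradients only, we compute the minimax error exactly, and find that the gradient of the minimum costs twice as many calls as its value.
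\end{abstract}

\section{Introduction}

Dictionary learning, optimal transport and two-player games all require the gradient of a function of the form
\[
\ell(x)=\min_{z\in\bbR^m}\loss(z,x),\qquad x\in\bbR^n .
\]
This gradient is $g^*=\nabla_x\loss(z^*,x)$, where $z^*$ is the minimizer. \citet{APM} compare three ways to estimate it from the output $z_t$ of a solver.

The \textbf{analytic} estimator is $g^1_t=\nabla_x\loss(z_t,x)$.

The \textbf{automatic} estimator is $g^2_t=g^1_t+J_t\nabla_z\loss(z_t,x)$, where the Jacobian $J_t=\partial z_t/\partial x$ comes from differentiating the solver.

The \textbf{implicit} estimator $g^3_t$ replaces $J_t$ by $-\nabla_{xz}\loss\,[\nabla_{zz}\loss]^{-1}$, evaluated at $(z_t,x)$.

For stochastic gradient descent (SGD) with steps proportional to $t^{-\alpha}$, $\alpha<1$, their Proposition~10 gives an error $O(t^{-\alpha/2})$ for $g^1_t$ and $O(t^{-\alpha})$ for $g^2_t$ and $g^3_t$. They call this squaring \emph{super-efficiency}. The Jacobian bounds of \citet{IPV} cover $\alpha=1$, up to logarithms. A rate close to $1/t$ is far below the usual statistical limit $t^{-1/2}$. It is possible because the estimators end with one \emph{exact} gradient of $\loss$. A lower bound must therefore count both the samples and the exact gradients.

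Such mixed oracles were introduced in optimization by \citet{MZJ}. Several methods combine exact gradients with sampled curvature \citep{SSZ,ABH}, and \citet{AS} bound the number of rounds for a structured class of distributed methods of this kind. In bi-level optimization, lower bounds concern the search for a stationary point of the outer problem \citep{JL,KKL,PY}. For linear systems, the deterministic complexity is classical \citep{Nem}. For randomized methods, \citet{DEM} improve on \citet{BHSW} and show that about $\frac14\sqrt{L/\mu}\log(1/\varepsilon)$ products are needed when the spectrum lies in $[\mu,L]$. This many products already give the value $\ell$, so their bound leaves open whether the gradient costs more.

\medskip\noindent\textbf{Contribution}\quad
We ask: \emph{how much can any estimator gain over the analytic one?} Let $R(t,s,k)$ be the minimax error with $t$ stochastic gradients, $s$ of which are differentiated, and $k$ exact gradients. Let $R^1(t,s,k)$ be the same quantity for analytic estimators. Our main result (Theorem~\ref{thm:main}, Section~\ref{sec:sto}) is
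\[
R(t,s,k)\;\asymp\;R^1(t,s,k+1)\;\asymp\;\frac{1}{\sqrt t\,\big(s+\sqrt t\big)^{k/2}} .
\]
It covers all adaptive randomized algorithms. With one exact gradient, as in \citet{APM}, it gives three different rates:
\[
R^1(t,t,1)\asymp t^{-1/2},\qquad R(t,0,1)\asymp t^{-3/4},\qquad R(t,t,1)\asymp t^{-1}.
\]
So no solver and no estimator improves the exponent $1$, and differentiating the samples provably helps to reach it. In Section~\ref{sec:det} we treat exact gradients alone, and obtain the minimax error on a class of quadratics with its exact constant (Theorem~\ref{thm:exact}). Section~\ref{sec:cons} draws the practical conclusions.

Both lower bounds use the same idea. The uncertainty on $g^*$ is a product of two residuals, one for $z^*$ and one for its Jacobian. A query can mix the two, so we follow the \emph{area} that they span. A query contracts only one direction, so this area shrinks no faster than a single residual. To our knowledge, the lower bounds for $g^*$ are new. The upper bounds use known techniques.

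\medskip\noindent\textbf{Notation}\quad
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The area of the parallelogram spanned by $y,y'$ is $|y\wedge y'|$. For a random variable, $\|X\|_r=(\bbE|X|^r)^{1/r}$. The symbols $\lesssim$ and $\asymp$ hide positive factors that depend only on $k$ and on the constants $\mu,L,L_2,\sigma$ below.

Each proposition is followed by an outline of its proof. The appendix contains the complete arguments.

\section{Optimal speed of gradient estimates with samples}\label{sec:sto}

We estimate the gradient at $x=0$. The loss is $\loss(z,x)=\bbE_\xi[C(z,x,\xi)]$, where $C$ is twice continuously differentiable and the expectation commutes with these derivatives. Let $F(z)=\nabla\loss(z,0)\in\bbR^{m+n}$, with blocks $F_z$ and $F_x$, and let $A(z)$ be its Jacobian in $z$. Define $F(z,\xi)$ and $A(z,\xi)$ in the same way from $C$. We fix $0<\mu<L$ and $L_2,\sigma>0$, and consider all problems that satisfy the following assumptions.

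\medskip\noindent
\textbf{A1}: At $x=0$ and for all $z$, $\mu I\preceq\nabla_{zz}\loss\preceq LI$ and $\|\nabla_{xz}\loss\|\le L$. The map $A$ is $L_2$-Lipschitz, and $|z^*|\le1$.

\smallskip\noindent
\textbf{A2}: For $|z|\le2$, $\bbE|F(z,\xi)-F(z)|^2\le\sigma^2$ and $\bbE\|A(z,\xi)-A(z)\|_F^2\le\sigma^2$.

\medskip
A \emph{$(t,s,k)$-estimator} is a randomized algorithm that makes the following calls, adaptively and in any order, and then outputs $\hat g$.
\begin{itemize}
\item At most $t$ \emph{sample calls}. The algorithm chooses $(z,x)$ and receives $\nabla C(z,x,\xi)$ for a fresh $\xi$. It may declare at most $s$ of these calls \emph{differentiated} as it makes them, and then also receives the whole matrix $\nabla^2C(z,x,\xi)$.
\item At most $k$ \emph{exact calls}. Each returns either $\loss$ and $\nabla\loss$ at a chosen point, or the product of $\nabla^2\loss$ with a chosen vector at a point where the exact gradient has already been requested.
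\end{itemize}
The estimator is \emph{analytic} if $\hat g$ is the vector $\nabla_x\loss$ returned by its last exact call. With SGD as the solver, $g^1_t$ is an analytic $(t,0,1)$-estimator and $g^2_t$ is a $(t,t,1)$-estimator. Back-propagation through the last $s$ steps only \citep{SCHB} is a $(t,s,1)$-estimator.

Let $R(t,s,k)=\inf\sup\bbE|\hat g-g^*|$, with the infimum over $(t,s,k)$-estimators and the supremum over problems. Let $R^1(t,s,k)$ be the same with the infimum over analytic estimators. Throughout, we set
\[
\eta=\big(s+\sqrt t\big)^{-1/2}.
\]

\begin{theorem}[Minimax rate]\label{thm:main}
Let $k\ge0$, $m\ge k+2$ and $n\ge1$. For all $t\ge1$ and $0\le s\le t$,
\[
R(t,s,k)\asymp R^1(t,s,k+1)\asymp t^{-1/2}\eta^k .
\]
The constants do not depend on $t$, $s$, $m$ or $n$.
\end{theorem}

The theorem combines Propositions~\ref{prop:upper} and~\ref{prop:lower}.

\subsection{Upper bound}

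\begin{proposition}[An optimal estimator]\label{prop:upper}
In every dimension, $R(t,s,k)$ and $R^1(t,s,k+1)$ are $\lesssim t^{-1/2}\eta^k$.
\end{proposition}

\begin{proof}[Sketch of proof (\ref{app:upper})]
SGD reaches the accuracy $t^{-1/2}$. After each exact gradient we solve the Newton system by SGD, in the spirit of \citet{ABH}. Hessian-vector products come from differentiated samples if $s\ge\sqrt t$, and from finite differences at scale $t^{-1/4}$ otherwise. Each Newton step multiplies the error by $O(\eta)$.
\end{proof}

This estimator needs only one Hessian-vector product from each differentiated sample. The number of vectors that it stores depends only on $k$.

\subsection{Lower bound}

We first show that $k$ products with a matrix at distance $O(q)$ from the identity leave an uncertainty of order $q^{k+1}$ on an off-diagonal entry of its inverse.

\begin{proposition}[Off-diagonal entries of an inverse]\label{prop:area}
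Let $k\ge0$, $d\ge k+3$ and $q\in(0,1)$, and let $u,v\in\bbR^d$ be orthonormal. There is a random positive definite $d\times d$ matrix $M$ with the following property. For any randomized algorithm that makes $k$ adaptive products with $M$ and outputs two numbers $\lambda,\nu$, with probability at least $1/4$ we have both
\begin{equation}\label{eq:spec}
(1-q)^2I\preceq M\preceq(1+q)^2I
\end{equation}
and
\begin{equation}\label{eq:err}
\big|(v-\lambda u)^\top M^{-1}u-\nu\big|\ge c_{k,d}\,q^{k+1}.
\end{equation}
Here $c_{k,d}>0$ depends only on $k$ and $d$. For $d=(k+3)^2$, we have $c_{k,d}\ge c/(k+3)$ with a universal $c>0$.
\end{proposition}

\begin{proof}[Sketch of proof (\ref{app:area})]
We take a Wishart matrix, whose Schur complement after adaptive queries is again Wishart. This device is due to \citet{BHSW}; see \citet{Wu} for a rectangular version. Each query performs one step of Gaussian elimination on $u$ and $v$. Whatever the query, the area that they span is multiplied by a factor of order at least $q$. The unseen block then moves the target by an amount of order $q$ times this area.
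\end{proof}

\begin{proposition}[Lower bound for all estimators]\label{prop:lower}
If $m\ge k+2$, then $R(t,s,k)$ and $R^1(t,s,k+1)$ are $\gtrsim t^{-1/2}\eta^k$.
\end{proposition}

\begin{proof}[Sketch of proof (\ref{app:lower})]
We take $q$ proportional to $\eta$ and plant $M$ in a ball of radius $h=t^{-1/2}/\eta$, as in the bump constructions of nonparametric statistics. This changes the gradient by $O(t^{-1/2})$ and the Hessian by $O(\eta)$, which the samples cannot detect. The Hessian stays Lipschitz because $\eta\le h$. An exact call reveals at most one product with $M$, so the error is at least of order $hq^{k+1}$.
\end{proof}

In the hard problems the noise is bounded, and every sample is smooth and strongly convex in $z$. The lower bound therefore remains valid under these stronger conditions.

\subsection{Implicit estimator}

The estimator $g^3_t$ uses a full exact Hessian, so Theorem~\ref{thm:main} does not cover it. Its exponent cannot exceed $1$ either.

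\begin{proposition}[One exact call of any order]\label{prop:implicit}
Let $m,n\ge1$. An algorithm that makes $t$ differentiated sample calls, and receives all derivatives of $\loss$ at one point of its choice, has worst-case expected error $\gtrsim1/t$.
\end{proposition}

\begin{proof}[Sketch of proof (\ref{app:implicit})]
A bump of width about $t^{-1/2}$ moves $z^*$ by about $1/t$. We put it in one of two places that the samples cannot tell apart.
\end{proof}

\subsection{Beyond Lipschitz Hessians}

More smoothness makes finite differences more accurate, but no finite amount of it makes differentiation unnecessary.

\begin{proposition}[Higher smoothness]\label{prop:smooth}
Let $p\ge1$ be an integer, and add to A1 that the derivatives of $F$ of orders $2,\dots,p+1$ are bounded by $L_2$. Then Theorem~\ref{thm:main} holds with $\eta=(s+t^{p/(p+1)})^{-1/2}$, and with constants that also depend on $p$.
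\end{proposition}

\begin{proof}[Sketch of proof (\ref{app:smooth})]
The lower bound uses the same construction. The upper bound uses finite differences of order $p$.
\end{proof}

\section{Optimal speed with exact gradients}\label{sec:det}

For linearly convergent solvers, \citet[Section~4.2]{APM} recommend the analytic estimator, because automatic differentiation doubles the rate but typically costs two to three times as much. We show that the factor two is unavoidable, even for one parameter and a quadratic loss. Let
\begin{equation}\label{eq:quad}
\loss(z,x)=\tfrac12\langle z,Hz\rangle-\langle u+xv,z\rangle,\qquad x\in\bbR,
\end{equation}
where $u,v$ are known orthonormal vectors and $H$ is unknown, with $\mu I\preceq H\preceq LI$. An exact call amounts to one product with $H$. We have $\ell(0)=-\frac12u^\top H^{-1}u$ and $g^*=-v^\top H^{-1}u$. Define
\[
q=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},\qquad E_k=\frac{L-\mu}{2L\mu}\,q^k .
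\]
By a theorem of Chebyshev \citep[see][]{KVZ}, there is a polynomial $P_k$ of degree at most $k$ such that $|P_k(\lambda)-1/\lambda|\le E_k$ on $[\mu,L]$.

\begin{theorem}[The gradient costs twice the value]\label{thm:exact}
Consider algorithms that make $k$ exact calls on the class~\eqref{eq:quad}.
\begin{enumerate}
\item[(a)] Let $m\ge2k+2$. The smallest worst-case error of a deterministic algorithm is exactly $E_k$ for $g^*$, and exactly $\frac12E_{2k}$ for $\ell(0)$. The first is attained by the analytic formula $\nabla_x\loss(z,0)=-\langle v,z\rangle$ at $z=P_k(H)u$.
\item[(b)] Let $m\ge(k+3)^2$. For every randomized algorithm there is an $H$ such that $|\hat g-g^*|\ge c\,q^{k+1}/(L(k+3))$ with probability at least $1/4$, where $c>0$ is universal.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof (\ref{app:exact})]
For (a), an adversary keeps all matrices $H^{-1}=E_0(S+TYT^\top)$, $\|Y\|\le1$, consistent with its answers. It can answer any query by contracting a single direction by exactly $q$. Hence $|T^\top u\wedge T^\top v|\ge q^k$. Part (b) follows from Proposition~\ref{prop:area}.
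\end{proof}

The doubled rate for the value is familiar from Gauss quadrature \citep{GM}. The theorem shows that no choice of queries extends it to the gradient. By (b), accuracy $\varepsilon\to0$ on one coordinate of $H^{-1}u$ requires $(1-o(1))\log(1/\varepsilon)/\log(1/q)$ products. For large $L/\mu$, this raises the constant $\frac14$ of \citet[Theorem~1.3]{DEM} to its optimal value $\frac12$.

\section{Consequence on the choice of an estimator}\label{sec:cons}

Table~\ref{tab} gives the optimal rates with a single exact call. In the comparisons below, the dimension is large enough for the theorems to apply.

\begin{table}[h]
\centering
\caption{Optimal error with $t$ samples and one exact call.}\label{tab}
\begin{tabular}{llll}
\toprule
Estimator & Exact information & Differentiated samples & Error\\
\midrule
analytic & one gradient & any $s$ & $t^{-1/2}$\\
any & one gradient & $s\le\sqrt t$ & $t^{-3/4}$\\
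any & one gradient & $\sqrt t\le s\le t$ & $(st)^{-1/2}$\\
any & all derivatives at a point & $s=t$ & $t^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{What super-efficiency saves}\quad
Since $R(t,s,k)\asymp R^1(t,s,k+1)$, the best correction of the analytic formula saves one exact gradient. For $s=t$, the best analytic error with $k$ exact calls is $t^{-k/2}$, and reaching its square takes $2k-1$ calls. This is the number used by reverse-mode differentiation, which adds $k-1$ Hessian-vector products to the $k$ gradients. Squaring needs no extra exact call only when $k=1$.

\medskip\noindent\textbf{What differentiating the samples saves}\quad
We have $R(t,t,k)\asymp R(t,0,2k)$, so differentiating all the samples halves the number of exact gradients needed for a given rate. This comparison assumes that an undifferentiated sample is used once. Evaluating the same sample at two nearby points would be a way of differentiating it.

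\medskip\noindent\textbf{Truncation}\quad
With one exact gradient, keeping the rate $1/t$ requires differentiating a constant fraction of the steps. Differentiating fewer than $\sqrt t$ steps does not improve the order of the optimal error.

\section*{Conclusion}

We have determined the minimax error for the gradient of a strongly convex minimum, in terms of the numbers of samples, differentiated samples and exact gradients. The limiting exponents of \citet{APM} for SGD are optimal for all three estimators. Their preference for the analytic estimator under linear convergence holds, in the worst case over the quadratics~\eqref{eq:quad}, against every deterministic competitor. We have not optimized the dependence of the constants of Theorem~\ref{thm:main} on $k$, and its lower bound does not cover $k>m-2$, where the exact calls can explore almost the whole space.

\begin{thebibliography}{99}\small
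\bibitem[Ablin et~al.(2020)]{APM} P.~Ablin, G.~Peyr\'e and T.~Moreau. Super-efficiency of automatic differentiation for functions defined as a minimum. \emph{ICML}, 2020. arXiv:2002.03722.
\bibitem[Agarwal et~al.(2017)]{ABH} N.~Agarwal, B.~Bullins and E.~Hazan. Second-order stochastic optimization for machine learning in linear time. \emph{JMLR}, 18, 2017.
\bibitem[Arjevani and Shamir(2015)]{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem[Braverman et~al.(2020)]{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020. arXiv:1911.02212.
\bibitem[Davidson and Szarek(2001)]{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Derezi\'nski et~al.(2026)]{DEM} M.~Derezi\'nski, E.~Epperly and R.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
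\bibitem[Golub and Meurant(2010)]{GM} G.~Golub and G.~Meurant. \emph{Matrices, Moments and Quadrature with Applications}. Princeton University Press, 2010.
\bibitem[Hsu and Sabato(2016)]{HS} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 17, 2016.
\bibitem[Iutzeler et~al.(2024)]{IPV} F.~Iutzeler, E.~Pauwels and S.~Vaiter. Derivatives of stochastic gradient descent in parametric optimization. arXiv:2405.15894, 2024.
\bibitem[Ji and Liang(2021)]{JL} K.~Ji and Y.~Liang. Lower bounds and accelerated algorithms for bilevel optimization. arXiv:2102.03926, 2021.
\bibitem[Kraus et~al.(2012)]{KVZ} J.~Kraus, P.~Vassilevski and L.~Zikatanov. Polynomial of best uniform approximation to $1/x$ and smoothing in two-level methods. \emph{Comput. Methods Appl. Math.}, 12, 2012.
\bibitem[Kwon et~al.(2024)]{KKL} J.~Kwon, D.~Kwon and H.~Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101, 2024.
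\bibitem[Mahdavi et~al.(2013)]{MZJ} M.~Mahdavi, L.~Zhang and R.~Jin. Mixed optimization for smooth functions. \emph{NeurIPS}, 2013.
\bibitem[Nemirovsky(1992)]{Nem} A.~Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8, 1992.
\bibitem[Pan and Yang(2026)]{PY} L.~Pan and J.~Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
\bibitem[Shaban et~al.(2019)]{SCHB} A.~Shaban, C.-A.~Cheng, N.~Hatch and B.~Boots. Truncated back-propagation for bilevel optimization. \emph{AISTATS}, 2019.
\bibitem[Shamir et~al.(2014)]{SSZ} O.~Shamir, N.~Srebro and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.
\bibitem[Wu et~al.(2026)]{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
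\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:sto}}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The first lemma combines the usual analysis of SGD with the median device of Nemirovski and Yudin \citep[see][]{HS}.

\begin{lemma}\label{lem:sgd}
Let $\varphi$ be differentiable and $\mu$-strongly convex, with minimizer $w^*$ in a closed ball $\mathcal B$. Suppose that at each $w\in\mathcal B$ we can draw $U$ with $|\bbE U-\nabla\varphi(w)|\le b$ and $\bbE|U|^2\le V^2$. For integers $N,r\ge1$, $(2r-1)N$ draws suffice to produce $\hat w\in\mathcal B$ with
\[
\|\hat w-w^*\|_r\le\frac{12}{\mu}\Big(b+\frac{2V}{\sqrt N}\Big).
\]
\end{lemma}

\begin{proof}
Run SGD projected on $\mathcal B$, with steps $\rho_i=2/(\mu(i+1))$ for $i=1,\dots,N$. Let $d_i=\bbE|w_i-w^*|^2$. Strong convexity and $2b\sqrt{d_i}\le\mu d_i+b^2/\mu$ give
\[
d_{i+1}\le(1-\mu\rho_i)d_i+\rho_ib^2/\mu+\rho_i^2V^2 .
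\]
With $d_i'=d_i-b^2/\mu^2$, this implies $i(i+1)d'_{i+1}\le(i-1)i\,d'_i+4V^2/\mu^2$. Summing gives $d_{N+1}\le b^2/\mu^2+4V^2/(\mu^2N)$. So the mean error of one run is at most $\theta=(b+2V/\sqrt N)/\mu$.

Make $2r-1$ independent runs, with outputs $X_i$. Among the balls that are centered at an output and contain at least $r$ outputs, choose a smallest one, and let $\hat w$ be its center. Let $D$ be the median of the numbers $|X_i-w^*|$. At least $r$ outputs are within $D$ of $w^*$, so the chosen ball has radius at most $2D$ and contains one of them. Hence $|\hat w-w^*|\le3D$. At least $r$ outputs are at distance at least $D$ from $w^*$, so $D^r\le\sum_{|I|=r}\prod_{i\in I}|X_i-w^*|$. By independence, $\bbE D^r\le\binom{2r-1}{r}\theta^r\le(4\theta)^r$.
\end{proof}

Set $r=2^k$ and $Q=4r(k+2)$. We may assume $t\ge Q^2$, since otherwise $F_x(0)$ or $F_x(0,\xi)$ has mean error at most $L+\sigma$, which suffices. Note that $\eta\le1$ and $t^{-1/2}\le\sqrt2\,\eta$.

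\medskip\noindent\textbf{Products}\quad
For $|z|\le1$ and $w\ne0$, we estimate $A(z)w$ by a random vector $Y=(Y_z,Y_x)$. For $w=0$ we set $Y=0$. If $s\ge\sqrt t$, we take $Y=A(z,\xi)w$ and $N=\lfloor s/Q\rfloor$. Otherwise we take $N=\lfloor t/Q\rfloor$, $h=t^{-1/4}$ and
\[
Y=\frac{|w|}{h}\Big(F\big(z+hw/|w|,\xi\big)-F(z,\xi')\Big),
\]
with independent $\xi,\xi'$. In the first case $Y$ is unbiased, with variance at most $\sigma^2|w|^2$. In the second its bias is at most $L_2h|w|/2$ and its variance at most $2\sigma^2|w|^2/h^2$. In both cases,
\begin{equation}\label{eq:prod}
|\bbE Y-A(z)w|+\|Y\|_2/\sqrt N\lesssim\eta|w| .
\end{equation}

\noindent\textbf{Iterates}\quad
We build $z_1,\dots,z_{k+1}$ in the unit ball, and write $\Delta_j=|z_j-z^*|$. Lemma~\ref{lem:sgd}, applied to $\loss(\cdot,0)$ on the unit ball with runs of length $\lfloor t/Q\rfloor$, gives $z_1$ with $\|\Delta_1\|_r\lesssim t^{-1/2}$.

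For $j=1,\dots,k$, we request $F(z_j)$ exactly. The Newton step $w_j^*$ minimizes
\[
\varphi(w)=\langle F_z(z_j),w\rangle+\tfrac12\langle w,\nabla_{zz}\loss(z_j,0)w\rangle .
\]
It lies in the ball centered at $0$ with radius $|F_z(z_j)|/\mu\le L\Delta_j/\mu$. Apply Lemma~\ref{lem:sgd} on this ball, with $U=F_z(z_j)+Y_z$. By~\eqref{eq:prod}, the result $w_j$ satisfies $\|w_j-w_j^*\|_r\lesssim\eta\Delta_j$, conditionally on the past. Let $z_{j+1}$ be the projection of $z_j+w_j$ on the unit ball.

The Lipschitz Hessian gives $|z_j+w_j^*-z^*|\le L_2\Delta_j^2/(2\mu)$. Hence, for $1\le a\le r$,
\[
\|\Delta_{j+1}\|_a\lesssim\eta\|\Delta_j\|_a+\|\Delta_j\|_{2a}^2 .
\]
By induction,
\begin{equation}\label{eq:mom}
\|\Delta_j\|_{2^{k+1-j}}\lesssim t^{-1/2}\eta^{j-1},\qquad j=1,\dots,k+1 .
\end{equation}

\noindent\textbf{Output}\quad
The analytic estimator $F_x(z_{k+1})$ uses $k+1$ exact calls, and its error is at most $L\Delta_{k+1}$. This proves the bound on $R^1$.

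It remains to avoid the last call. For $k=0$, we average $\lfloor t/Q\rfloor$ samples $F_x(z_1,\xi)$. For $k\ge1$, let $w=z_{k+1}-z_k$, so that $|w|\le|w_k|\le L\Delta_k/\mu$. We average $N$ estimates $Y$ of $A(z_k)w$ and output $\hat g=F_x(z_k)+\bar Y_x$. Taylor's formula, \eqref{eq:prod} and~\eqref{eq:mom} give
\[
\bbE|\hat g-F_x(z_{k+1})|\lesssim\eta\,\bbE\Delta_k+\bbE\Delta_k^2\lesssim t^{-1/2}\eta^k .
\]
There are $k+2$ phases. Each uses at most $4rt/Q$ sample calls, of which at most $2rs/Q$ are differentiated, so the budgets are respected.\qed

\subsection{Proof of Proposition~\ref{prop:area}}\label{app:area}

Let $\mathcal W(d,N)$ be the law of $GG^\top$, where $G$ is a $d\times N$ standard Gaussian matrix. This law is invariant under orthogonal conjugation. Take
\[
N=\big\lceil(\sqrt d+3)^2/q^2\big\rceil,\qquad W=GG^\top,\qquad M=W/N,
\]
so that $\sqrt d+3\le q\sqrt N\le\sqrt d+4$. By \citet[Theorem~II.13]{DS}, the singular values of $G$ are within $\sqrt d+3$ of $\sqrt N$, except with probability at most $2e^{-9/2}$. So~\eqref{eq:spec} fails with probability less than $0.03$.

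We condition on the seed of the algorithm. We may assume that it makes exactly $k$ orthonormal queries, by orthogonalizing each query against the earlier ones and replacing a redundant query by a new direction.

\medskip\noindent\textbf{Elimination}\quad
Let $W_0=W$. Suppose that after $j$ queries $W_j$ acts on their orthogonal complement and has law $\mathcal W(d-j,N-j)$ given the past. Choose an orthonormal basis of this complement that begins with the next query. The Bartlett decomposition gives
\begin{equation}\label{eq:bart}
W_j=\begin{pmatrix}\chi_j^2&\chi_j\gamma_j^\top\\ \chi_j\gamma_j&\gamma_j\gamma_j^\top+W_{j+1}\end{pmatrix}.
\end{equation}
Given the past, the three variables are independent: $\chi_j^2$ is chi-squared with $N-j$ degrees of freedom, $\gamma_j$ is standard Gaussian in $\bbR^{d-j-1}$, and $W_{j+1}\sim\mathcal W(d-j-1,N-j-1)$.

Here the past means the pairs $(\chi_i,\gamma_i)$ with $i<j$. These determine $W-W_j$, where $W_j$ is extended by zero. The answer to the next query is thus determined by the pairs with $i\le j$, and the induction continues.

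Define $\tau_j(y_1,y')=y'-y_1\gamma_j/\chi_j$. Block inversion gives
\[
y^\top W_j^{-1}\tilde y=y_1\tilde y_1/\chi_j^2+(\tau_jy)^\top W_{j+1}^{-1}(\tau_j\tilde y).
\]
Let $T_j=\tau_{j-1}\cdots\tau_0$. It follows that $W^{-1}-T_k^\top W_k^{-1}T_k$ is determined by the $k$ pairs, as are $T_k$, $\lambda$ and $\nu$.

\medskip\noindent\textbf{Area}\quad
Let $a_j=|T_ju\wedge T_jv|$, so that $a_0=1$. The plane spanned by $T_ju$ and $T_jv$ contains a unit vector orthogonal to the next query. It therefore has an orthonormal basis
\[
(0,y),\qquad(\cos\theta,\,y'\sin\theta),
\]
where $y,y'\in\bbR^{d-j-1}$ are orthonormal, and $y,y',\theta$ depend only on the past. The map $\tau_j$ sends this basis to $y$ and $y'\sin\theta-\gamma_j\cos\theta/\chi_j$.

Let $\gamma_j^\perp$ be the component of $\gamma_j$ orthogonal to $y$ and $y'$. It is standard Gaussian in dimension $d-j-3\ge1$. Put $\alpha_j=\langle\gamma_j,y'\rangle/\chi_j$ and $\beta_j=|\gamma_j^\perp|/\chi_j$. Then
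\[
\frac{a_{j+1}}{a_j}=\sqrt{(\sin\theta-\alpha_j\cos\theta)^2+\beta_j^2\cos^2\theta}\;\ge\;\frac{\min(1,\beta_j)}{1+|\alpha_j|},
\]
because the inverse of the shear $(b,b')\mapsto(b-\alpha_jb',b')$ has norm at most $1+|\alpha_j|$. Consequently
\[
a_k\ge q^k\exp\Big(-\sum_{j<k}\Lambda_j\Big),\qquad\Lambda_j=\max\big(0,\log(q/\beta_j)\big)+|\alpha_j| .
\]

If $\chi^2$ is chi-squared with $f\ge1$ degrees of freedom, then $\log(\chi^2/f)$ has mean and variance $O(1/f)$, so $\bbE|\log(\chi/\sqrt f)|=O(f^{-1/2})$. Also $\bbE\alpha_j^2=1/(N-j-2)$. For $j<k$, both $d-j-3$ and $N-j-2$ are at least $D=d-k-2$. Hence, for a universal $c_0$,
\[
\bbE\Lambda_j\le\Lambda:=\log\frac{\sqrt d+4}{\sqrt D}+\frac{c_0}{\sqrt D}.
\]
By Markov's inequality, $a_k\ge q^ke^{-20k\Lambda}$ with probability at least $0.95$.

\medskip\noindent\textbf{The unseen block}\quad
Condition on the $k$ pairs. Let $y=T_ku$, and write $T_k(v-\lambda u)=\lambda'y+\tilde y$ with $\tilde y\perp y$. Then $|y||\tilde y|=a_k$, whatever $\lambda$ is. The quantity inside the absolute value in~\eqref{eq:err} is $X+X'$, where
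\[
X=\text{constant}+N\lambda'y^\top W_k^{-1}y,\qquad X'=N\tilde y^\top W_k^{-1}y .
\]
Conjugating $W_k$ by the reflection along $\tilde y$ preserves its law, fixes $X$ and changes the sign of $X'$. Since $\max(|X+X'|,|X-X'|)\ge|X'|$, we obtain
\[
\bbP(|X+X'|\ge\delta)\ge\tfrac12\,\bbP(|X'|\ge\delta)\qquad\text{for all }\delta>0 .
\]

By repeated use of~\eqref{eq:bart}, the $2\times2$ block of $W_k^{-1}$ on the span of $y,\tilde y$ is the inverse of a $\mathcal W(2,N-d+2)$ matrix. One more use shows that $|X'|$ has the law of $a_kN|\gamma|/(\chi\,\tilde\chi^2)$. Here $\gamma$ is a standard Gaussian number, and $\chi^2,\tilde\chi^2$ are chi-squared with at most $N$ degrees of freedom. Each of the events $|\gamma|<1/8$, $\chi^2>10N$ and $\tilde\chi^2>10N$ has probability at most $0.1$. Thus $|X'|\ge a_k/(256\sqrt N)$ with probability at least $0.7$, and $|X+X'|$ satisfies the same bound with probability at least $0.35$.

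Altogether, \eqref{eq:spec} and~\eqref{eq:err} hold with probability at least $0.35-0.05-0.03>1/4$, for
\[
c_{k,d}=\frac{e^{-20k\Lambda}}{256(\sqrt d+4)} .
\]
If $d=(k+3)^2$, then $D\ge(k+2)^2$ and $k\Lambda\le5+c_0$. This gives the last claim.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Multiplying the loss by a constant, we may assume $\mu<1<L$. It suffices to treat $m=k+2$ and $n=1$: further coordinates of $z$ can enter through a known term $\frac12|\cdot|^2$, and further coordinates of $x$ need not enter at all.

Let $\xi=(\xi_1,\xi_2)$ consist of a vector and a symmetric matrix, with the Euclidean and Frobenius norms. Give it a density $\phi^2$, where $\phi\ge0$ is smooth, even, and supported in a ball of radius $\min(\sigma/3,1/4)$. For a fixed unit vector $e$ and a smooth function $\psi$, consider
\begin{equation}\label{eq:fam}
C(z,x,\xi)=\tfrac12|z|^2+\psi(z)-x\langle e,z\rangle+\langle\xi_1,z\rangle+\tfrac12\langle z,\xi_2z\rangle .
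\end{equation}
Assumption A2 holds, and $g^*=-\langle e,z^*\rangle$. On this family $\nabla_x\loss=-\langle e,z\rangle$ is known without a call, so an analytic $(t,s,k+1)$-estimator can be simulated with $k$ exact calls. It is therefore enough to bound the error of $(t,s,k)$-estimators.

We call a run \emph{blind} if its exact calls are answered correctly and its sample calls are answered as if $\psi=0$. We may assume that an estimator is defined, and respects its budgets, on every sequence of answers.

\begin{lemma}\label{lem:blind}
Suppose that $\psi$ vanishes for $|z|\ge3$, and that $|\nabla\psi|\le\delta_1$ and $\|\nabla^2\psi\|_F\le\delta_2$ everywhere. The total variation distance between the true run and the blind run is $\lesssim(t\delta_1^2+s\delta_2^2)^{1/2}$, whatever information about $\loss$ the exact calls return.
\end{lemma}

\begin{proof}
The true answer to an undifferentiated call at $(z,x)$ is the blind answer with $\xi$ shifted by $(\nabla\psi(z),0)$. For a differentiated call, the shift is
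\[
\big(\nabla\psi(z)-\nabla^2\psi(z)z,\ \nabla^2\psi(z)\big),
\]
whose norm is at most $\delta_1+4\delta_2$. The Hellinger affinity between the laws of $\xi$ and $\xi+\theta$ is
\[
\int\phi\,\phi(\cdot-\theta)=1-\frac12\int\big(\phi-\phi(\cdot-\theta)\big)^2\ge1-\frac{|\theta|^2}{2}\int|\nabla\phi|^2 ,
\]
and applying the same map to both variables cannot decrease it. So for some $c_1\lesssim1$, given any past, the two laws of the next answer have affinity at least $1-c_1\delta_1^2$ for an undifferentiated call, and at least $1-c_1(\delta_1^2+\delta_2^2)$ for a differentiated one. For an exact call the affinity is $1$.

The affinity of two transcripts is at least the affinity of their first answers, times the infimum of the conditional affinity of the remaining answers. By induction on the remaining budget, it is at least $1-c_1(t\delta_1^2+s\delta_2^2)$. Finally, two laws with affinity at least $1-\delta$ are within $\sqrt{2\delta}$ in total variation.
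\end{proof}

\noindent\textbf{The hard problems}\quad
Let $h=t^{-1/2}/\eta$. Then
\[
h\le\sqrt2,\qquad\eta/h=\eta^2\sqrt t\le1,\qquad s\eta^2\le1 .
\]
Let $q=\epsilon\eta$, where $\epsilon\le1/2$ is a small constant. Take $M$ from Proposition~\ref{prop:area}, with $d=m+1=k+3$, $u=(1,0)$ and $v=(0,e)$. Fix a smooth function $\omega$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. Writing $\bar z=(h,z)\in\bbR^d$, we use~\eqref{eq:fam} with
\[
\psi(z)=\tfrac12\,\omega(z/h)\,\langle\bar z,(M-I)\bar z\rangle .
\]
This function vanishes for $|z|\ge3$.

Suppose that~\eqref{eq:spec} holds, so that $\|M-I\|\le3q$. By scaling, the derivatives of $\psi$ of order $j$ are $\lesssim qh^{2-j}$. Thus
\[
|\nabla\psi|\lesssim\epsilon t^{-1/2},\qquad\|\nabla^2\psi\|_F\lesssim\epsilon\eta,\qquad\|\nabla^3\psi\|\lesssim\epsilon .
\]
The minimizer satisfies $z^*=-\nabla\psi(z^*)$, so $|z^*|\lesssim\epsilon h$. We fix $\epsilon$, independently of $t$ and $s$, so small that A1 holds, that $|z^*|<h$, and that the distance in Lemma~\ref{lem:blind} is at most $1/8$.

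Near $z^*$ we have $\loss(z,0)=\frac12\langle\bar z,M\bar z\rangle-h^2/2$. Hence $M\bar z^*$ is a multiple of $u$, and $\bar z^*=hM^{-1}u/(u^\top M^{-1}u)$. For any $\hat g$, setting $\lambda=-\hat g/h$ gives
\begin{equation}\label{eq:link}
|\hat g-g^*|=h\,\frac{|(v-\lambda u)^\top M^{-1}u|}{u^\top M^{-1}u}\ge\frac h4\,\big|(v-\lambda u)^\top M^{-1}u\big| .
\end{equation}

\noindent\textbf{Reduction}\quad
For every symmetric $M$, the value and the gradient of $\psi$ at $z$ are determined by $M\bar z$. The product $\nabla^2\psi(z)w$ is determined by $M\bar z$ and $M(0,w)$, and it can only be requested once $M\bar z$ is known. So each exact call costs at most one new product with $M$. Blind sample calls do not involve $M$. The blind run is therefore a randomized algorithm that makes at most $k$ products.

Apply Proposition~\ref{prop:area} with $\nu=0$, and then~\eqref{eq:link}. In the blind run, with probability at least $1/4$, we have both~\eqref{eq:spec} and $|\hat g-g^*|\ge c_{k,d}hq^{k+1}/4$. We apply Lemma~\ref{lem:blind} to each $M$ that satisfies~\eqref{eq:spec}, and find that the same event has probability at least $1/8$ in the true run. So for some $M$ satisfying~\eqref{eq:spec},
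\[
\bbE|\hat g-g^*|\ge\frac{c_{k,d}}{32}\,hq^{k+1}=\frac{c_{k,d}\,\epsilon^{k+1}}{32}\,t^{-1/2}\eta^k ,
\]
which is the claimed bound.\qed

\subsection{Proof of Proposition~\ref{prop:implicit}}\label{app:implicit}

We use~\eqref{eq:fam} with $m=n=1$ and $e=1$. Let $h=\epsilon t^{-1/2}$, let $a,b$ be independent uniform signs, and set
\[
\psi(z)=-3ahz\,\omega(z)+b\,\epsilon h^2(z-3ah)\,\omega\big((z-3ah)/h\big).
\]
Then $|\psi'|,|\psi''|\lesssim h$ and $|\psi'''|\lesssim\epsilon$. For a small constant $\epsilon$, A1 holds, $z^*=3ah-b\epsilon h^2$, and the distance in Lemma~\ref{lem:blind}, with $s=t$, is at most $1/8$.

The term containing $b$ is supported in the interval $|z-3ah|\le2h$, and the intervals for $a=\pm1$ are disjoint. In the blind run, the point of the exact call is independent of $(a,b)$, so it misses this interval with probability at least $1/2$. In that case, given $a$, the output is independent of $b$. So the error is at least $\epsilon h^2$ with probability at least $1/4$ in the blind run, and at least $1/8$ in the true run. For some $(a,b)$, the mean error is at least $\epsilon^3/(8t)$.\qed

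\subsection{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

With the new value of $\eta$, we still have $\eta\le1$, $s\eta^2\le1$ and $t^{-1/2}\le\sqrt2\,\eta$.

For the lower bound, keep $h=t^{-1/2}/\eta$ in Appendix~\ref{app:lower}. Now $\eta h^{-p}=\eta^{p+1}t^{p/2}\le1$. Since $h\le\sqrt2$, the derivatives of $\psi$ of order $3\le j\le p+2$ are $\lesssim qh^{2-j}\lesssim\epsilon$. The problems thus belong to the smaller class, and the rest of the proof is unchanged.

For the upper bound, use differentiated samples if $s\ge t^{p/(p+1)}$. Otherwise choose weights $b_0,\dots,b_p$ such that $\sum_ib_iP(i)=P'(0)$ for all polynomials $P$ of degree at most $p$. With $h=t^{-1/(2p+2)}/p$ and independent samples $\xi^{(i)}$, take
\[
Y=\frac{|w|}{h}\sum_{i=0}^pb_i\,F\big(z+ihw/|w|,\xi^{(i)}\big).
\]
Its bias is $\lesssim h^p|w|$ and its variance is $\lesssim|w|^2/h^2$. Both $h^p$ and $1/(h\sqrt t)$ are of order $t^{-p/(2p+2)}$, so~\eqref{eq:prod} holds. Appendix~\ref{app:upper} then applies, with $Q$ replaced by $pQ$.\qed

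\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\noindent\textbf{Upper bounds}\quad
With $k$ products we obtain $u,Hu,\dots,H^ku$. These determine $v^\top P_k(H)u$ and $u^\top P_{2k}(H)u$, which give errors at most $E_k$ for $g^*$ and $\frac12E_{2k}$ for $\ell(0)$.

\medskip\noindent\textbf{A planar identity}\quad
Let $a=\frac{L+\mu}{L-\mu}=\frac{1+q^2}{2q}$ and $\rho=\sqrt{(1-q^2)/2}$. Define
\[
\Gamma=\begin{pmatrix}0&-\rho\\-\rho&-q\end{pmatrix},\qquad
r=\begin{pmatrix}q\\-\rho\end{pmatrix},\qquad
f=\begin{pmatrix}\rho\\q\end{pmatrix},\qquad
p_\pm=\begin{pmatrix}\rho\\(q\pm1)/2\end{pmatrix}.
\]
A direct computation gives
\begin{equation}\label{eq:gadget}
I-rr^\top\mp\Gamma=2p_\pm p_\pm^\top\succeq0,\qquad r^\top f=0,\qquad\Gamma f=-q\begin{pmatrix}\rho\\a\end{pmatrix}.
\end{equation}

\noindent\textbf{The adversary}\quad
We call a symmetric matrix $Y$ with $\|Y\|\le1$ a contraction. The admissible matrices are exactly those with $H^{-1}=E_0(aI+Y)$ for a contraction $Y$. As in Krein's extension theory of symmetric contractions, we describe the remaining candidates by a matrix interval. After $j$ queries, the adversary holds $m\times m$ matrices $S=S^\top$ and $T$, and a subspace $\mathcal F$, such that:
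\begin{enumerate}
\item[(i)] for every contraction $Y$, the matrix $H$ given by $H^{-1}=E_0(S+TYT^\top)$ is admissible and agrees with all the answers so far;
\item[(ii)] $\mathcal F$ is orthogonal to $u$ and $v$ and has dimension at least $m-2-2j$, and every $b\in\mathcal F$ satisfies $Sb=ab$ and $Tb=T^\top b=b$;
\item[(iii)] $|T^\top u|\ge q^j$ and $|T^\top u\wedge T^\top v|\ge q^j$.
\end{enumerate}
Initially $S=aI$, $T=I$ and $\mathcal F=\{u,v\}^\perp$.

Let $j<k$, and let $w$ be the next query. The matrix $S-qTT^\top$ is positive definite, by (i) with $Y=-qI$. Set $y_0=(S-qTT^\top)^{-1}w$. If $T^\top y_0=0$, then every matrix in (i) satisfies $Hw=y_0/E_0$. The adversary gives this answer and changes nothing.

Otherwise write $T^\top y_0=\zeta b_1$, with $\zeta>0$ and $|b_1|=1$. Every $b\in\mathcal F\cap w^\perp$ satisfies $(S-qTT^\top)b=(a-q)b$, so it is orthogonal to $y_0$, and hence to $b_1$. Since $\dim\mathcal F\ge2$, we can choose a unit vector $b_2\in\mathcal F\cap w^\perp$.

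Use $(b_1,b_2)$ as a basis to regard $r,f$ as vectors of $\bbR^m$, and $\Gamma$ as an $m\times m$ matrix that vanishes on $\{b_1,b_2\}^\perp$. Let $\Pi$ be the orthogonal projection on $\{b_1,b_2\}^\perp$, and set
\[
K=\Pi+rb_1^\top,\qquad S'=S+T\Gamma T^\top,\qquad T'=TK,\qquad\mathcal F'=\mathcal F\cap\{w,b_2\}^\perp .
\]

To check (i), note that $S'+T'Y'T'^\top=S+T(\Gamma+KY'K^\top)T^\top$. Since $KK^\top=\Pi+rr^\top$, the first identity in~\eqref{eq:gadget} shows that $\Gamma+KY'K^\top$ is a contraction whenever $Y'$ is one. So the new family is contained in the old one. Now let $y=y_0+(\zeta q/\rho)b_2$. Then $T^\top y=(\zeta/\rho)f$, so $T'^\top y=0$, and
\[
S'y=Sy_0+\frac{\zeta qa}{\rho}b_2-\frac{\zeta q}{\rho}\,T(\rho b_1+ab_2)=Sy_0-qTT^\top y_0=w .
\]
Every matrix of the new family therefore satisfies $Hw=y/E_0$, and the adversary gives this answer.

Property (ii) holds because $\mathcal F'$ is orthogonal to $b_1$ and $b_2$. For (iii), the vectors $T^\top u$ and $T^\top v$ are orthogonal to $b_2$. On $b_2^\perp$, the map $K^\top$ multiplies the coordinate along $b_1$ by $q$ and fixes the others. Its singular values there are $q,1,\dots,1$, so it multiplies lengths and areas by at least $q$.

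\medskip\noindent\textbf{Proof of (a)}\quad
After $k$ queries, the algorithm gives the same output for all the matrices in (i). Take $Y=\pm Y_0$, where $Y_0$ is a symmetric orthogonal matrix that sends the direction of $T^\top u$ to that of $T^\top v$. The two values of $g^*$ differ by
\[
2E_0\,|T^\top u|\,|T^\top v|\ge2E_0\,|T^\top u\wedge T^\top v|\ge2E_k .
\]
For $Y=\pm I$, the two values of $\ell(0)$ differ by $E_0|T^\top u|^2\ge E_{2k}$. In each case, the error on one of the two matrices is at least half of the difference.

\medskip\noindent\textbf{Proof of (b)}\quad
Take $M$ from Proposition~\ref{prop:area}, on a subspace of dimension $d=(k+3)^2$ that contains $u$ and $v$, and extend it by the identity. Let $H=\theta M$, with $\theta=(\sqrt L+\sqrt\mu)^2/4\le L$. Since $\theta(1-q)^2=\mu$ and $\theta(1+q)^2=L$, the matrix $H$ is admissible when~\eqref{eq:spec} holds. Apply the proposition with $\lambda=0$ and $\nu=-\theta\hat g$. With probability at least $1/4$, $H$ is admissible and $|\hat g-g^*|\ge c\,q^{k+1}/(L(k+3))$. By averaging, the same bound holds with probability at least $1/4$ for some fixed admissible $H$.\qed

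\end{document}
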